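# Rotting bandits pay for each change only once: a single minimax algorithm for restless and rested decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of an action often fades, either because time passes (restless rotting) or because the action is used (rested rotting). Seznec et al. (2020) proved that one policy, RAW-UCB, handles both cases. With $K$ arms and horizon $T$, its restless regret is of order $\sqrt{K\Upsilon T\log T}$ for $\Upsilon$ stationary pieces and $(KV_TT^2\log T)^{1/3}$ for a variation budget $V_T$. These bounds charge every change to all $K$ arms. We design LADDER-UCB, a deterministic anytime policy whose leading terms are $\sqrt{(K+S)T}$ and $\sqrt{KT}+(WT^2)^{1/3}$. Here $S\le K(\Upsilon-1)$ counts the changes of individual arms, and $W\le KV_T$ measures the decay above the final best value. Thus the number of arms no longer multiplies the amount of change, and the logarithm disappears. Both rates are optimal up to universal constants, and neither is attainable when rewards may increase. The same policy is minimax optimal for rested decay, without being told which setting it faces.

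## 1 Introduction

A learner who recommends content has to cope with actions that wear out. News becomes stale whether or not it is displayed, while a song becomes tiresome only when it is played. Such changes are rarely synchronized. Think of $K$ articles, each of which loses its value once, on its own date. This problem has $K$ breakpoints and up to $K$ switches of the best arm, so guarantees based on either count are of order at least $K\sqrt T$. We show that it can be learned at the stationary rate $\sqrt{KT}$.

**Restless bandits.** Garivier and Moulines (2011) and Besbes et al. (2014) study piecewise stationary rewards and rewards of bounded variation. Up to logarithms, the rates $\sqrt{K\Upsilon T}$ and $(KV_TT^2)^{1/3}$ are attainable without knowing the amount of change (Auer et al., 2019; Wei and Luo, 2021). Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) count only switches of the best arm, and Zhang (2026) adapts to the number of switches against an oblivious adversary. Manegueu et al. (2021) exploit the regularity of the best value. Levy et al. (2026) give a separate change budget to each of $M$ known classes of arms, at an unavoidable cost $\sqrt M$. With one class per arm, their bound is $\widetilde O(\sqrt{K(K+S)T})$.

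The closest work is Seznec et al. (2020), whose Theorems 1 and 2 we strengthen. Their lower bounds show that rotting does not improve the dependence on $\Upsilon$ or $V_T$. However, all the arms change together in their hard instances.

**Rested bandits.** Heidari et al. (2016) solve the noiseless rotting problem, and Levine et al. (2017) add noise. FEWA (Seznec et al., 2019) and RAW-UCB reach the rate $\sqrt{KT\log T}$.

We make three contributions.

- We bound the restless regret of a new policy (Section 3) by a covering number of the reward curves (Theorem 1).
- We prove matching lower bounds, and show that rotting can reduce the minimax regret by a factor $\sqrt K$ (Section 4).
- We show that the same policy has logarithmic restless regret when there is a gap (Theorem 2), and minimax regret in the rested setting (Theorem 3).

The leading terms compare as follows, for noise level $\sigma$.

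| Setting | Seznec et al. (2020) | This paper |
|---|---|---|
| Variation budget | $(\sigma^2KV_TT^2\log T)^{1/3}$ | $\sigma\sqrt{KT}+(\sigma^2WT^2)^{1/3}$ |
| Piecewise stationary | $\sigma\sqrt{K\Upsilon T\log T}$ | $\sigma\sqrt{(K+S)T}$ |
| Rested | $\sigma\sqrt{KT\log T}$ | $\sigma\sqrt{KT}$ |

## 2 Bandits with decreasing rewards

There are $K\ge2$ arms. Let $N_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds. The mean of arm $i$ at round $t$ is $\mu_{i,t}\triangleq\mu_i(t,N_{i,t-1})$. The learner pulls $i_t$ and observes $o_t=\mu_{i_t,t}+\eta_t$. Given the past $\mathcal F_{t-1}$, the noise satisfies $\mathbb E[e^{z\eta_t}\mid\mathcal F_{t-1}]\le e^{z^2\sigma^2/2}$ for all real $z$, where $\sigma>0$ is known.

**Assumption 1.** Each $\mu_i(t,n)$ is a deterministic function, non-increasing in $t$ and in $n$.

In particular, $t\mapsto\mu_{i,t}$ never increases. A problem is *restless* if $\mu_i(t,n)=\mu_i(t)$ for all arms, and *rested* if $\mu_i(t,n)=\mu_i(n)$ for all arms.

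**Learning problem.** The regret $R_T$ is the largest total mean reward of a sequence of $T$ pulls, minus $\sum_{t\le T}\mu_{i_t,t}$.

**Greedy oracle.** In a restless problem, the optimal sequence earns $\mu_\star(t)\triangleq\max_i\mu_i(t)$ at round $t$. In a rested problem, it collects the $T$ largest values $\mu_i(n)$ (Heidari et al., 2016).

Throughout, $C$ is a universal constant that may change from line to line, and $x\lesssim y$ means $x\le Cy$.

## 3 The LADDER-UCB algorithm

**Notation.** Let $\hat\mu_i^h$ be the average of the last $h$ observations of arm $i$, and $N_i$ its current number of pulls. For each *scale* $k=0,1,\dots$ set
$$m_k=4^k,\qquad \varepsilon_k=\sigma2^{-k},\qquad b_k=\sigma2^{k/2},$$
$$w_k(h,n)=\max\{\varepsilon_k,\ \sigma(m_k\vee n)^{1/4}h^{-3/4}\},\qquad q_k(n)=\min\{1,(n/m_k)^{1/4}\}.$$
We abbreviate $w_k(n)\triangleq w_k(n,n)=\varepsilon_k(1\vee m_k/n)^{3/4}$. Note that $w_k(1)=b_k$.

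Each pair $(i,k)$ has a *ladder*, which consists of a level $U_{i,k}$ and a buffer of observations. Each arm has a *floor* $F_i$. Each scale has a round counter $A_k$ and a charge counter $Q_k$. The index of arm $i$ at scale $k$ is
$$I_{i,k}\triangleq\min\Big\{U_{i,k},\ \min_{h\le N_i}\Big(\hat\mu_i^h+\sigma\sqrt{12\log(m_k+N_i)/h}\Big)\Big\}.\tag{1}$$

> **Algorithm 1: LADDER-UCB** (inputs $K$, $\sigma$)
>
> At rounds $i=1,\dots,K$, pull arm $i$ and set $F_i=o_i$ and $U_{i,k}=o_i+b_k$ for all $k$. Buffers start empty and counters start at zero. At each round $t>K$:
>
> 1. Let $k=k_t$ be the smallest scale with $A_k<m_k(K+Q_{k+1})$.
> 2. Pull $i=i_t\in\arg\max_jI_{j,k}$. Append $o_t$ to the buffer of $(i,k)$. Let $n$ be the new size of this buffer, and write $U_t\triangleq U_{i,k}$.
> 3. Add $1$ to $A_k$. Add $q_k(n)-q_k(n-1)$ to $Q_k$, unless $n=1$ and $o_t\le U_t-8b_k$.
> 4. Say that window $h\le n$ *fires* if the last $h$ buffered observations have average at most $U_t-2w_k(h,n)$. If some window fires, let $\hat y$ be the smallest average of a firing window. Set $U_{i,k}\leftarrow(U_t+\hat y)/2$ and $F_i\leftarrow\min\{F_i,U_{i,k}\}$, and empty the buffer.
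> 5. For every $l$ with $U_{i,l}>F_i+2b_l$, set $U_{i,l}\leftarrow F_i+b_l$ and empty the buffer of $(i,l)$.

A ladder only moves down, and by at least $\varepsilon_k$ at a time. Its errors can therefore be summed over *levels* rather than rounds, which removes the logarithm. Step 1 grants rounds to a coarse scale in proportion to the charges of the next finer one, so the resolution adapts to the total amount of decay. Step 5 prevents a large drop from being paid for once per scale.

The window scan and the second term of (1) come from RAW-UCB. That term is needed only for Theorem 2. Bounding the expected underestimation of an index is the idea behind MOSS (Audibert and Bubeck, 2009). Per-arm restarts appear in Besson and Kaufmann (2019), and optimistic learners at several scales in Wei and Luo (2021). Step 1 is a form of regret balancing (Abbasi-Yadkori et al., 2020).

**Phases.** Fix a horizon $T$. A *phase* of a ladder is a maximal nonempty run of its observations during which its buffer is not emptied, truncated at $T$. The value $U_t$ is constant over a phase and is called its *level*.

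A phase is *free* if the exception in step 3 applies. Window $1$ then fires, so the phase has a single observation. The *charge* of a phase of length $n$ is $0$ if it is free and $q_k(n)\le1$ otherwise. Thus $Q_k$ is the total charge at scale $k$.

Step 4 lowers a level by at least $w_k(h,n)\ge w_k(n)$, and step 5 by at least $b_k\ge w_k(n)$. Hence:
$$\text{after a phase of length }n,\text{ the next phase of that ladder is lower by at least }w_k(n)\ge\varepsilon_k.\tag{2}$$

**Guarantees.** The following lemmas need only Assumption 1. A random round $\tau$, possibly infinite, is *predictable* if $\{\tau=t\}\in\mathcal F_{t-1}$ for all $t$.

**Lemma 1 (schedule).** In any interval of rounds during which $Q_{k+1}$ grows by $z$, scale $k$ is used at most $1+m_k(K+z)$ times. Moreover $m_kQ_{k+1}\le A_k$, and every scale used by round $T$ satisfies $Km_k\le4T$.

**Lemma 2 (optimism).** Let $I_{j,k}(t)$ be the index at the start of round $t$. For a fixed arm $j$ and a fixed real $v$, define
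$$Z_k(j,v)\triangleq\max\{(v-I_{j,k}(t))_+:\ K<t\le T,\ \mu_{j,t}\ge v\},$$
with $\max\emptyset=0$. Then $\mathbb E[Z_k(j,v)^8]\lesssim\varepsilon_k^8$.

By step 2, every round $t>K$ with $\mu_{j,t}\ge v$ satisfies
$$U_t\ge I_{i_t,k_t}(t)\ge v-Z_{k_t}(j,v).\tag{3}$$

**Lemma 3 (cost of a phase).** Consider a phase of ladder $(i,k)$ with level $u$, charge $c$ and observations $y_1,\dots,y_n$. Let $\delta$ be the decrease of $F_i$ in the round of $y_n$. Then, for all $h\le n$,
$$\sum_{l=1}^n(u-y_l-6\varepsilon_k)\le\frac{6\sigma^2c}{\varepsilon_k}+4\delta,\qquad
\sum_{l=n-h+1}^n(u-y_l-6\varepsilon_k)\le6\Big(\frac{\sigma^4(m_k+n)}{\varepsilon_k}\Big)^{1/3}+4\delta.$$

**Lemma 4 (descent).** Let $\tau$ be predictable and let $g\ge\mu_{i,\tau}$ be determined before round $\tau$. The phases of ladder $(i,k)$ that begin at or after $\tau$ with level at least $g+4\varepsilon_k$ have expected total charge at most $C$.

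**Computation.** Steps 2 and 4 scan $O(t)$ windows. Step 5 concerns only the finitely many scales with $b_l<o_i-F_i$. Untouched ladders need not be stored.

## 4 Restless rotting bandits

**Setup.** In this section the problem is restless and all means lie in $[-V,0]$. Let $S_i$ and $S_\star$ be the numbers of changes of $\mu_i$ and $\mu_\star$ up to round $T$, and set
$$S\triangleq\sum_iS_i,\qquad W\triangleq\sum_i(\mu_i(1)-\mu_\star(T))_+.$$
The quantity $W$ is at most the total decay $\sum_i(\mu_i(1)-\mu_i(T))$. It is also at most $K(\mu_\star(1)-\mu_\star(T))$.

For $\varepsilon\ge0$, let $\mathcal N_i(\varepsilon)$ be the smallest size of a partition of $\{1,\dots,T\}$ into intervals $[t,t']$ such that
$$\mu_i(t)\le\mu_\star(t')+\varepsilon.\tag{4}$$
This is the number of steps of a staircase that fits between $\mu_i-\varepsilon$ and $\mu_\star$. Each arm has its own partition. We set $\mathcal N(\varepsilon)\triangleq\sum_i\mathcal N_i(\varepsilon)\ge K$.

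**Lower bound.** We adapt the block construction of Seznec et al. (2020) so that only some arms take part.

**Proposition 1.** Let the noise be Gaussian with variance $\sigma^2$. Take integers $2\le M\le K$ and $1\le B\le T$, and let $\Delta=\frac\sigma2\sqrt{MB/T}$. Every policy has $\mathbb E[R_T]\ge\frac\sigma{16}\sqrt{MBT}$

- (a) on some restless rotting problem with means in $[-B\Delta,0]$, $S\le M(B-1)$ and $W\le MB\Delta$;
- (b) on some restless problem, not required to be rotting, with means in $\{-\Delta,0\}$, $S\le2(B-1)$ and $S_\star=W=0$.

If $T\ge K$, every policy also has $\mathbb E[R_T]\ge KV/4$ on some stationary problem with means in $\{-V,0\}$.

**Upper bound.** Our main result holds without knowledge of $T$, $V$, $\varepsilon$ or the amount of change.

**Theorem 1.** On every restless rotting problem with means in $[-V,0]$, and for every $T$, LADDER-UCB satisfies
$$\mathbb E[R_T]\lesssim\inf_{\varepsilon\ge0}\Big\{\varepsilon T+\sigma\sqrt{\mathcal N(\varepsilon)\,T}\Big\}+KV.$$

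**Corollary 1.** Under the same conditions,
$$\mathbb E[R_T]\lesssim\sigma\sqrt{\Big(K+\sum_i\min\{S_i,S_\star\}\Big)T}+KV\le\sigma\sqrt{(K+S)T}+KV,\tag{5}$$
$$\mathbb E[R_T]\lesssim\sigma\sqrt{KT}+(\sigma^2WT^2)^{1/3}+KV,\tag{6}$$
$$\mathbb E[R_T]\lesssim(\sigma^2KVT^2)^{1/3}+KV.\tag{7}$$

The variation budget model of Seznec et al. (2020) has means in $[-V_T,0]$. So (7) removes the logarithm from their Theorem 1, and (6) further replaces $KV_T$ by $W$. Since $K+S\le K\Upsilon$, bound (5) improves their Theorem 2 in the same two ways.

These bounds are tight. Apply Proposition 1 with $(M,B)=(K,1)$ and with $(M,B)=(2,1+\lfloor S/2\rfloor)$. Whenever $K,S\le T$ and $V\ge\sigma\sqrt{(K+S^3)/T}$, the minimax regret with at most $S$ changes is therefore
$$\Theta\big(\sigma\sqrt{(K+S)T}+KV\big).$$
For a budget $0<W\le KV$, take $M=\max\{2,\lceil W/V\rceil\}$ and $B=\lfloor(4W^2T/\sigma^2)^{1/3}/M\rfloor$. This matches (6) up to a universal constant for all large $T$.

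**How much does rotting help?** Proposition 1(b) with $M=K$ shows that $S$ unrestricted changes cost $\Omega(\sigma\sqrt{KST})$. For $S\ge K$ and large $T$, this exceeds (5) by a factor of order $\sqrt K$. An increase has to be searched for among all the arms. A decrease matters only in an arm that the learner is about to play, and playing it reveals the decrease.

The minimax guarantees are compatible with logarithmic regret.

**Theorem 2.** For each arm $i$, let $\mathcal J_i$ be a family of disjoint intervals covering the rounds at which $i$ is suboptimal. Suppose that $\gamma_{i,J}\triangleq\mu_\star(\max J)-\mu_i(\min J)\ge\gamma>0$ for all $i$ and $J\in\mathcal J_i$. Then LADDER-UCB satisfies
$$\mathbb E[R_T]\le C\sum_i\sum_{J\in\mathcal J_i}\Big(\frac{\sigma^2\log T}{\gamma_{i,J}}+\sigma\sqrt{\log T}\Big)+D,$$
where $D$ depends only on $K,V,\sigma,\gamma$.

Taking stationary pieces as intervals gives the order of the leading term in Theorem 3 of Seznec et al. (2020), though our remainder $D$ is larger than theirs. Our intervals may also contain any number of breakpoints.

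**Proof sketch for Theorem 1 (full proofs in Appendix C).** On one step of its staircase, an arm stays below a height that some arm stays above. Lemma 4 bounds its charges above that height, and Lemma 2 bounds those below it. Hence each sufficiently coarse scale collects charge $O(\mathcal N(\varepsilon))$ and is used for $O(m_k\mathcal N(\varepsilon))$ rounds. The schedule makes a round at scale $k$ cost about $\varepsilon_k$, and the resulting sum over scales is geometric.

## 5 Rested rotting bandits

**Setup.** Now $\mu_i(t,n)=\mu_i(n)$, and the means need not be bounded. Following Seznec et al. (2020), put $\mu_i(-1)\triangleq\max_j\mu_j(0)$, and let $L$ be the largest decrement $\mu_i(n-1)-\mu_i(n)$ over all arms and all $0\le n<T$.

**Guarantee.** The policy is unchanged.

**Theorem 3.** On every rested rotting problem, and for every $T$, LADDER-UCB satisfies
$$\mathbb E[R_T]\lesssim\sigma\sqrt{KT}+KL.$$

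The stationary instances of Proposition 1 match both terms when $T\ge K$ and $L\ge\sigma\sqrt{K/T}$.

We do not prove a rested gap-dependent bound for this policy. The constants are not optimized, and we make no claim about empirical performance.

## A Outline and conventions

Appendix B proves Lemmas 1–4. Appendix C treats the restless setting and Appendix D the rested one.

In all upper bounds we rescale to $\sigma=1$. We assume $T>K$, since otherwise the regret is at most $KV$ or $KL$. Counters are read at time $T$ unless stated otherwise.

We use optional skipping without further mention: the noise terms at successive predictable rounds, padded with zeros if there are finitely many, are conditionally $1$-sub-Gaussian. The scale, the arm and the level of a round are determined before its observation, and so is whether it begins a phase.

Let $\delta_t$ be the decrease of $F_{i_t}$ at round $t$. Let $\bar\eta_i$ be the largest $|\eta_t|$ over the pulls of arm $i$. By Cauchy–Schwarz and Jensen's inequality,
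$$\mathbb E\sum_i\bar\eta_i\le\mathbb E\sqrt{K\textstyle\sum_t\eta_t^2}\le\sqrt{KT}.\tag{8}$$
Between rounds, steps 4 and 5 maintain
$$\text{(smallest observation of arm }i\text{ so far)}\le F_i\le U_{i,k}\le F_i+2b_k.\tag{9}$$

## B Statistical guarantees: Lemmas 1–4

We drop the subscript $k$ when the scale is fixed. Thus $\varepsilon=m^{-1/2}$ and $b=m^{1/4}$.

**Proof of Lemma 1.** The credit $m_k(K+Q_{k+1})-A_k$ starts at $Km_k$. It decreases only in rounds of scale $k$, by one, and it is positive before such a round. It increases only in rounds of scale $k+1$, by at most $m_k$, and it is nonpositive before such a round. So it stays in $(-1,Km_k]$, which gives the first two claims. If scale $k\ge1$ is used, then $T\ge A_{k-1}\ge Km_{k-1}$. For $k=0$ the last claim follows from $T>K$. ∎

Lemma 2 rests on a scan inequality, which follows from Kolmogorov's dyadic chaining.

**Lemma 5.** Let $\xi_1,\xi_2,\dots$ be conditionally $1$-sub-Gaussian. For $p\ge2$ and $r\ge\varepsilon$,
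$$\mathbb P\Big(\exists\,1\le h\le n:\ |\xi_{n-h+1}+\dots+\xi_n|\ge h\max\{w(h,n),r\}\Big)\le C_p(\varepsilon/r)^p,$$
where $C_p$ depends only on $p$.

*Proof.* For $N=2^jm$ with $j\ge0$, let
$$H_N=\max_{h\le n\le N}\frac{|\xi_{n-h+1}+\dots+\xi_n|}{N^{1/8}h^{3/8}}.$$
Let $M_l$ be the largest absolute sum over the $N/2^l$ dyadic intervals of length $2^l$. Sub-Gaussian moment bounds give $\|M_l\|_{6p}\le C_p(N/2^l)^{1/(6p)}2^{l/2}$. An interval of length $h$ is a disjoint union of dyadic intervals, with at most two of each length $2^l\le h$. Therefore
$$\|H_N\|_{6p}\le\sum_{2^l\le N}\frac{2\|M_l\|_{6p}}{N^{1/8}2^{3l/8}}\le C_p\sum_{2^l\le N}(2^l/N)^{1/8-1/(6p)}\le C_p.$$

Suppose the event holds at $(h,n)$, and take the least $j\ge0$ with $N=2^jm\ge n$. Then $m\vee n\ge N/2$, so
$$h\max\{w(h,n),r\}\ge h\,w(h,n)^{5/6}r^{1/6}\ge\tfrac12N^{5/24}h^{3/8}r^{1/6}.$$
It follows that $H_N\ge\frac12(2^{j/2}r/\varepsilon)^{1/6}$. Apply Markov's inequality to $H_N^{6p}$ and sum over $j$. ∎

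**Proof of Lemma 2.** If $\mu_{j,t}\ge v$, then every observation of arm $j$ up to round $t$ has mean at least $v$.

*Levels produced by step 4.* Let $X_k$ be the largest value of $(v-u')_+$, where $u'$ ranges over the levels that step 4 produces for ladder $(j,k)$ at rounds with $\mu_{j,t}\ge v$.

Fix $x\ge\varepsilon$. If $X_k\ge x$, then at such a round a phase of some level $u$ ends with a move to $u-d\le v-x$. The selected window has average $u-2d$, and $d\ge w(h,n)$. Its average noise is thus at most $-(v-u+2d)$. Since $d\ge u-v+x$, we have
$$v-u+2d\ge\max\{w(h,n),\ x,\ |u-v|\}.$$
Conditionally on the past at the start of the phase, Lemma 5 bounds the probability of such a window by $C_p(\varepsilon/\max\{x,|u-v|\})^p$.

By (2), the levels of the phases are $\varepsilon$-separated. So on every sample path these conditional bounds sum to at most $C_p(\varepsilon/x)^{p-1}$. Hence $\mathbb P(X_k\ge x)\le C_p(\varepsilon/x)^{p-1}$. Taking $p=26$ gives $\|X_k\|_{24}\lesssim\varepsilon_k$.

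*Other levels.* Let $X=|\eta_j|+\sum_lX_l$, where $\eta_j$ is the noise of the initial pull of arm $j$. Then $\|X\|_{24}\le C$. While $\mu_{j,t}\ge v$, the floor satisfies $F_j\ge v-X$. Every level not produced by step 4 equals a value of the floor plus $b_k$. Hence, while $\mu_{j,t}\ge v$,
$$v-U_{j,k}\le X_k+(X-b_k)_+\le X_k+X^3/b_k^2=X_k+\varepsilon_kX^3.$$
The right-hand side has $L^8$ norm at most $C\varepsilon_k$.

*Second term of (1).* For $x>0$, the probability that this term is ever below $v-x$ while $\mu_{j,t}\ge v$ is at most
$$\sum_{n\ge1}\sum_{h\le n}e^{-6\log(m+n)-hx^2/2}\le m^{-4}e^{-x^2/2}=\varepsilon^8e^{-x^2/2}.$$
Integrating against $8x^7\,dx$ completes the proof. ∎

**Proof of Lemma 3.** If window $1$ does not fire at $y_n$, then $u-y_n<2w(1,n)$. If it fires, step 4 lowers the level by some $d\ge(u-y_n)/2$, and (9) gives $\delta\ge d-2b$. Since $w(1,n)\ge b$, both cases yield $u-y_n\le4w(1,n)+2\delta$.

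No window fired at $y_{n-1}$, and $hw(h,n)$ is non-decreasing in both arguments. Therefore
$$\sum_{l=n-h+1}^n(u-y_l)\le6hw(h,n)+2\delta.$$
For a phase that is not free, $nw(n)\le\varepsilon n+q(n)/\varepsilon$ gives the first claim. For a free phase, $2d=u-y_1\ge8b$. Then $\delta\ge d/2$, and so $u-y_1\le4\delta$.

For the second claim, put $N=m\vee n$. Since $(Nh)^{1/4}=(\varepsilon h)^{1/4}\big((N/\varepsilon)^{1/3}\big)^{3/4}$, we have $hw(h,n)\le\varepsilon h+(N/\varepsilon)^{1/3}$. ∎

**Proof of Lemma 4.** Group these phases by their level $u$ into bands $u-g\in[a,2a)$, where $a=4\varepsilon,8\varepsilon,\dots$ All their observations have mean at most $g$. Statements about a single phase are conditional on the past at its start.

*Bands with $a\le16b$.* Let $n_a\le m$ be the least $n$ with $w(n)\le a/4$. Then $w(n_a)\ge a/16$. Indeed, either $n_a=1$ and $w(1)=b$, or $w(n_a)\ge w(n_a-1)/2>a/8$. Also $n_aa^2\ge16$, because $w(n)\ge n^{-1/2}$.

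If a phase has more than $n\ge n_a$ observations, its first $n$ have average above $u-2w(n)\ge g+a/2$. This has probability at most $e^{-na^2/8}$. Thus its length exceeds $jn_a$ with probability at most $e^{-2j}$, and its expected length is at most $2n_a$. By Jensen's inequality, its expected charge is at most
$$(2n_a/m)^{1/4}=2^{1/4}(\varepsilon/w(n_a))^{1/3}\lesssim(\varepsilon/a)^{1/3}.$$

Each phase has length at most $n_a$ with probability at least $1/2$. By (2), the levels of such short phases are $a/16$-separated, so the band contains at most $16$ of them. The expected number of phases in the band is therefore at most $32$.

*Bands with $a>16b$.* With probability at least $1-e^{-a^2/8}\ge1/2$, the first observation is at most $u-a/2$. The phase is then free and lowers the level by at least $a/4$. The band contains at most $4$ such phases, hence at most $8$ phases in expectation. Each has expected charge at most $e^{-a^2/8}$.

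The sums of $(\varepsilon/a)^{1/3}$ over dyadic $a\ge4\varepsilon$ and of $e^{-a^2/8}$ over dyadic $a>16$ are bounded by universal constants. ∎

## C Proofs for restless decay

### Lower bounds

**Proof of Proposition 1.** Split time into $B$ blocks of $\ell=\lfloor T/B\rfloor$ rounds, and keep the means of the last block on any leftover rounds. In each block, draw a special arm independently and uniformly from $\{1,\dots,M\}$.

For (a), in block $r$ the special arm has mean $-(r-1)\Delta$, the other arms of $\{1,\dots,M\}$ have mean $-r\Delta$, and all remaining arms have mean $-B\Delta$. For (b), the special arm has mean $0$ and all others have mean $-\Delta$. These problems satisfy the stated constraints.

Fix a block and the special arms of the other blocks. Let $n_i$ count the pulls of arm $i$ in this block. Write $\mathbb E_i$ for the expectation when $i$ is special, and $\mathbb E_0$ when no arm is. The Kullback–Leibler divergence of the latter law from the former is $\Delta^2\mathbb E_0[n_i]/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
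$$\frac1M\sum_{i\le M}\mathbb E_i[n_i]\le\frac\ell M+\frac{\ell\Delta}{2\sigma}\sqrt{\frac\ell M}\le\frac{3\ell}4.$$
The average regret is thus at least $B\ell\Delta/4\ge T\Delta/8=\frac{\sigma}{16}\sqrt{MBT}$.

For the last claim, give mean $0$ to a uniformly random arm and $-V$ to the others. Until it is pulled, this arm is uniform among the untried ones. The expected number of wrong pulls is therefore at least $(K-1)/2\ge K/4$. ∎

### Upper bounds

**Proof of Theorem 1.** Fix $\varepsilon\ge0$, write $\mathcal N=\mathcal N(\varepsilon)$, and let $\theta=\max\{\varepsilon,\sqrt{\mathcal N/T}\}$. We show that $\mathbb E[R_T]\lesssim\theta T+KV$.

*Charges at coarse scales.* Let $\varepsilon_k\ge\varepsilon/2$. Take an arm $i$ and an interval $[t,t']$ of its optimal partition. Let $v=\mu_\star(t')$ and let $j$ be a best arm at $t'$. Then $\mu_j\ge v$ up to round $t'$.

Consider the phases of $(i,k)$ that begin in $[t,t']$. By (4), Lemma 4 applies with $\tau=t$ and $g=v+2\varepsilon_k$. So those with level at least $v+6\varepsilon_k$ have expected total charge at most $C$. By (3), the others have levels in $[v-Z_k(j,v),\,v+6\varepsilon_k]$. By (2), there are at most $7+Z_k(j,v)/\varepsilon_k$ of them. Summing over arms and intervals, Lemma 2 gives $\mathbb E[Q_k]\lesssim\mathcal N$.

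*Time spent at each scale.* If $\varepsilon_k\ge\theta$, this bound applies to $Q_{k+1}$. Lemma 1 then gives $\mathbb E[A_k]\lesssim m_k\mathcal N\le T(\theta/\varepsilon_k)^2$. Using $A_k\le T$ at the other scales,
$$\Gamma\triangleq\sum_k\varepsilon_kT^{1/4}(\mathbb E A_k)^{3/4}\lesssim T\sum_{\varepsilon_k\ge\theta}\theta^{3/2}\varepsilon_k^{-1/2}+T\sum_{\varepsilon_k<\theta}\varepsilon_k\lesssim\theta T.$$

*Regret.* Let $j_t$ be a best arm at round $t$, chosen deterministically. By (3),
$$\mathbb E[R_T]\le KV+\sum_k\mathbb E\sum_{t>K}\mathbf 1\{k_t=k\}Z_k(j_t,\mu_\star(t))+\mathbb E\sum_{t>K}(U_t-o_t).$$
Hölder's inequality with exponents $4/3$ and $4$, together with Lemma 2, bounds the middle term by $C\Gamma$. Summing Lemma 3 over all phases gives
$$\sum_{t>K}(U_t-o_t)\le6\sum_k\Big(\varepsilon_kA_k+\frac{Q_k}{\varepsilon_k}\Big)+4\sum_{t>K}\delta_t.$$
We have $Q_0\le A_0$, and $Q_{k+1}/\varepsilon_{k+1}\le2\varepsilon_kA_k$ by Lemma 1. So the first sum on the right has expectation at most $C\sum_k\varepsilon_k\mathbb E A_k\le C\Gamma$.

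By (9), the floor $F_i$ decreases by at most $V+2\bar\eta_i$ in total. Hence (8) gives $\mathbb E\sum_t\delta_t\le KV+2\sqrt{KT}\le KV+2\theta T$. ∎

**Proof of Corollary 1.** Condition (4) holds with $\varepsilon=0$ on any interval where $\mu_i$ or $\mu_\star$ is constant. So $\mathcal N_i(0)\le1+\min\{S_i,S_\star\}$, which gives (5).

For $\varepsilon>0$, choose maximal intervals satisfying (4) from left to right, with starting points $t_1<\dots<t_n$. Maximality gives
$$\mu_i(t_r)>\mu_\star(t_{r+1})+\varepsilon\ge\mu_i(t_{r+1})+\varepsilon.$$
Hence $(n-1)\varepsilon\le(\mu_i(1)-\mu_\star(T))_+$, and $\mathcal N(\varepsilon)\le K+W/\varepsilon$. Taking $\varepsilon=(W/T)^{1/3}$, or letting $\varepsilon\to0$ if $W=0$, gives (6).

If $V\ge\sqrt{K/T}$, then (7) follows from (6) and $W\le KV$. Otherwise $R_T\le VT\le(KVT^2)^{1/3}$. ∎

**Proof of Theorem 2.** Here $D$ denotes quantities that depend only on $K,V,\gamma$.

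*Unreliable scales.* Let $Y_k$ be the maximum of $Z_k(j,v)$ over all arms $j$ and all $v\in\{-V,-V+\gamma/4,\dots\}\cap[-V,0]$. Lemma 2 gives $\mathbb E[Y_k^8]\le Dm_k^{-4}$.

By (3), the phases of $(i,k)$ have levels in $[-V-Y_k,\,o_i+b_k]$. So (2) gives $\|Q_k\|_2\le Dm_k^{3/4}$, and Lemma 1 gives $\|A_k\|_2\le Dm_k^{7/4}$. By Cauchy–Schwarz,
$$\sum_k\mathbb E[A_k\mathbf 1\{Y_k>\gamma/4\}]\le D\sum_km_k^{7/4-2}\le D.$$
Call a round $t>K$ *regular* if $Y_{k_t}\le\gamma/4$. The other rounds cost at most $D$ in expectation.

*Regular rounds.* With probability at least $1-K/T$, every run of $h$ successive pulls of one arm has average noise at most $\sqrt{6\log T/h}$. The complementary event costs at most $KV$. On this event, (1), (3) and $m_k+N_i\le5T$ show that a regular pull of arm $i$ at round $t$ satisfies
$$\mu_\star(t)-\gamma/2\le\bar\mu_i^h+c/\sqrt h\quad\text{for all }h\le N_{i,t-1}.\tag{10}$$
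Here $c=C\sqrt{\log T}$, and $\bar\mu_i^h$ is the average mean of the previous $h$ pulls of $i$.

Fix $J\in\mathcal J_i$ and let $g=\mu_i(\min J)$. Let $t_1<\dots<t_{n+1}$ be the pulls of $i$ in $J$, up to the last regular one. If $h\ge1$ and $t_{h+1}$ is regular, then $\bar\mu_i^h\le g$ at that round, and (10) yields
$$\gamma_{i,J}\le\mu_\star(t_{h+1})-g\le2c/\sqrt h.$$
In particular $\sqrt n\le2c/\gamma_{i,J}$. Applying (10) at $t_{n+1}$ with $h=n$ also gives $\sum_{h\le n}(g-\mu_i(t_h))\le c\sqrt n$, and every term of this sum is nonnegative. So the regular pulls among $t_2,\dots,t_n$ cost at most $5c\sqrt n\le10c^2/\gamma_{i,J}$.

The pulls $t_1$ and $t_{n+1}$ remain. If such a pull is regular, (10) with $h=1$ bounds its regret by $2c$ plus twice the decay of $\mu_i$ since the preceding pull of $i$. These decays sum to at most $V$ per arm. Summing over $i$ and $J$ finishes the proof. ∎

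## D Proof for rested decay

### Sketch

We use the overpull decomposition of Seznec et al. (2019). The new difficulty is that decay among the optimal pulls can keep a coarse scale in use for a long time. However, once the indices of that scale reach the lowest optimal value, the next scale has little room left to descend. It then collects few charges, and step 1 soon stops using the coarse scale.

### Full proof of Theorem 3

**Tolerances.** All sums over $k$ are restricted to $Km_k\le4T$, which covers every used scale by Lemma 1. Define
$$\rho_k\triangleq2\varepsilon_k\sqrt{T/K}\ge1,\qquad x_k\triangleq12\varepsilon_k\rho_k^{1/4}.$$
The $\rho_k$ form a geometric sequence, so $\sum_k\rho_k^{-a}\le C$ for $a\ge1/3$. Note also that $K/\varepsilon_k=2\sqrt{KT}/\rho_k$.

Let the optimal sequence pull arm $j$ exactly $N_j^\star$ times. Its $T$ *slots* are the pairs $s=(j,n)$ with $0\le n<N_j^\star$, and their values are $v_s=\mu_j(n)$. Let $\lambda=\min_sv_s$, and define
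$$Z(s)\triangleq\sum_k(Z_k(j,v_s)-x_k)_+,\qquad\Sigma\triangleq\sum_sZ(s).$$
By Lemma 2, $\mathbb E(Z_k(j,v_s)-x_k)_+\lesssim\varepsilon_k^8/x_k^7\lesssim\sqrt{K/T}\,\rho_k^{-3/4}$. Therefore
$$\mathbb E[\Sigma]\lesssim\sqrt{KT}.\tag{11}$$

**Decomposition.** Round $t$ is an *overpull* if $N_{i_t,t-1}\ge N_{i_t}^\star$, in which case $\mu_{i_t,t}\le\lambda$. A slot $(j,n)$ is *missed* if $N_{j,T}\le n$. Overpulls and missed slots are equally numerous, and $R_T$ is the total value of the missed slots minus the total mean of the overpulls.

If $s=(j,n)$ is missed, then $\mu_{j,t}\ge v_s$ at all rounds. So (3) gives $v_s\le U_t+x_{k_t}+Z(s)$ for all $t>K$.

Let $\mathcal O$ be the set of overpulls after round $K$. Let $\zeta$ be the smallest $Z(s)$ over missed slots, or $0$ if there are none. Whenever $\mathcal O\ne\emptyset$,
$$U_t\ge\lambda-\zeta-x_{k_t}\quad\text{for all }K<t\le T,\qquad\text{and}\qquad\zeta|\mathcal O|\le\Sigma.\tag{12}$$
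Pair the overpulls with the missed slots. A pair from the first $K$ rounds costs at most $L$, so
$$R_T\le KL+\Sigma+\sum_{t\in\mathcal O}(U_t+x_{k_t}-\mu_{i_t,t}).$$

Call a round or a phase of scale $k$ *high* if its level is at least $\lambda+x_k$, and *low* otherwise. Set $\omega_t=4$ for high rounds and $\omega_t=1$ for low ones. A high overpull has $U_t-\mu_{i_t,t}\ge x_{k_t}\ge12\varepsilon_{k_t}$. Thus every $t\in\mathcal O$ satisfies
$$U_t+x_{k_t}-\mu_{i_t,t}\le\omega_t(U_t-\mu_{i_t,t}-6\varepsilon_{k_t})+2x_{k_t}\mathbf 1\{t\text{ is low}\}.$$

The factor $\omega_t\mathbf 1\{t\in\mathcal O\}$ is determined before round $t$, so we may replace $\mu_{i_t,t}$ by $o_t$ in expectation. The weight $\omega_t$ is constant over a phase. The overpulls of a ladder consist of the end of at most one phase, followed by whole phases.

Let $O_k$ be the number of low overpulls at scale $k$. Let $P_k$ be the total charge of the phases of scale $k$ that begin with an overpull. Lemma 3 gives
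$$\mathbb E[R_T]\lesssim KL+\mathbb E\Big[\Sigma+\sum_{i,k}\Big(\frac{m_k+N_{i,T}}{\varepsilon_k}\Big)^{1/3}+\sum_kx_kO_k+\sum_k\frac{P_k}{\varepsilon_k}+\sum_{t\in\mathcal O}\delta_t\Big].\tag{13}$$
We bound the four sums in turn.

**Partial phases.** By concavity,
$$\sum_i\Big(\frac{m_k+N_{i,T}}{\varepsilon_k}\Big)^{1/3}\le K\Big(\frac{5T}{K\varepsilon_k}\Big)^{1/3}\lesssim\sqrt{KT}\,\rho_k^{-1/3}.$$
The first sum is therefore at most $C\sqrt{KT}$.

**Low overpulls.** Let $\tau$ be the first low overpull at scale $k$, with $\tau=\infty$ if there is none by round $T$. This round is predictable. When $\tau<\infty$, put $g_i=\mu_{i,\tau}$.

At round $\tau$, every index of scale $k$ is below $\lambda+x_k$. So for each fixed $y>0$, the event $\{\tau<\infty,\ g_i\ge\lambda+x_k+y\}$ implies $Z_k(i,\lambda+x_k+y)\ge y$. By Lemma 2, its probability is at most $\min\{1,C(\varepsilon_k/y)^8\}$. Integrating over $y$,
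$$\mathbb E[(g_i-\lambda)_+\mathbf 1\{\tau<\infty\}]\lesssim x_k.$$

On the event $\{\tau<\infty,\ \zeta\le x_k\}$, the growth of $Q_{k+1}$ from round $\tau$ onward has three sources for each arm $i$.

- The phase in progress at $\tau$ contributes at most $1$.
- Later phases with level at least $g_i+4\varepsilon_{k+1}$ contribute at most $C$ in expectation, by Lemma 4.
- The other later phases have levels in $[\lambda-2x_k,\ g_i+4\varepsilon_{k+1}]$, by (12). By (2), there are at most $5+(2x_k+(g_i-\lambda)_+)/\varepsilon_{k+1}$ of them.

Lemma 1 now gives
$$x_k\mathbb E[O_k\mathbf 1\{\zeta\le x_k\}]\lesssim Km_kx_k^2/\varepsilon_k\lesssim\sqrt{KT}\,\rho_k^{-1/2}.$$
For scales with $x_k<\zeta$ we use $x_kO_k\le\zeta O_k$. Since $\sum_k\zeta O_k\le\Sigma$ by (12), we conclude from (11) that
$$\mathbb E\sum_k(\zeta+x_k)O_k\lesssim\sqrt{KT}.\tag{14}$$

**Charges.** Apply Lemma 4 to each arm, with $g=\lambda$ and $\tau$ its first pull in $\mathcal O$. The high phases contribute at most $CK$ to $\mathbb E[P_k]$. The last phases of the $K$ ladders contribute at most $K$.

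Every remaining phase counted in $P_k$ is low and is followed by another phase of its ladder. If its length is $n$, then (2) and (12) give $w_k(n)\le\zeta+2x_k$. Hence
$$q_k(n)/\varepsilon_k\le nw_k(n)\le n(\zeta+2x_k).$$
These lengths sum to at most $O_k$. By (14),
$$\mathbb E\sum_k\frac{P_k}{\varepsilon_k}\lesssim\sum_k\frac K{\varepsilon_k}+\mathbb E\sum_k(\zeta+x_k)O_k\lesssim\sqrt{KT}.$$

**Floors.** Let $\beta_i=(4T/K+N_{i,T})^{1/4}$ and $G_i=L+2\bar\eta_i+2\beta_i$. At every pull of arm $i$ after round $K$, we have $b_k\le w_k(1,n)\le\beta_i$ and $x_k\le12\beta_i$.

We claim that $F_i\le o_t+G_i$ after each pull $t$ of arm $i$. This holds at the initial pull. From one pull of $i$ to the next, the observation drops by at most $L+2\bar\eta_i$. So the induction hypothesis and (9) give, at the next pull $t$,
$$U_t\le o_t+2G_i.\tag{15}$$
If window $1$ fires, the new floor is at most $(U_t+o_t)/2\le o_t+G_i$. Otherwise $F_i\le U_t<o_t+2\beta_i$. This proves the claim, and (15) holds at all pulls of $i$ after round $K$.

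Let $t\le t'$ be the first and last pulls of arm $i$ in $\mathcal O$. Before round $t$, (9) and (15) give
$$F_i\le U_t\le\lambda+\bar\eta_i+2G_i.$$
After round $t'$, (9), (15) and (12) give
$$F_i\ge o_{t'}-2\bar\eta_i\ge U_{t'}-2G_i-2\bar\eta_i\ge\lambda-\zeta-12\beta_i-2G_i-2\bar\eta_i.$$
So the floor of arm $i$ decreases by at most $\zeta+CG_i$ during $\mathcal O$. At most $|\mathcal O|$ arms are involved, and $\sum_i\beta_i\le K(5T/K)^{1/4}\lesssim\sqrt{KT}$. By (8), (11) and (12),
$$\mathbb E\sum_{t\in\mathcal O}\delta_t\le\mathbb E[\Sigma]+C\,\mathbb E\sum_iG_i\lesssim\sqrt{KT}+KL.$$

Substituting the four bounds and (11) into (13) gives $\mathbb E[R_T]\lesssim\sqrt{KT}+KL$. Restoring $\sigma$ proves Theorem 3. ∎
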